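# Exact Confidence Regions of Asymptotically Known-Noise Size: A Necessary and Sufficient Condition for Regular Sign-Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method gives confidence regions with exact coverage although the law of the noise is unknown and may change at every step. We determine when this ignorance costs nothing in asymptotic size. The noise law ranges over an arbitrary class of sign-symmetric laws, possibly nonstationary and dependent. The class must be *regular*: the log-densities are locally Lipschitz, noise and score have bounded eighth moments, and the Fisher information is stable under slight Gaussian smoothing. To such a class we attach a number, its *Fisher capacity*. If it is $o(n)$, then for every stable, persistently excited ARX system a denoised version of SPS asymptotically coincides with the optimal ellipsoid of an observer who knows the noise law. It remains exact for all sign-symmetric noise. If the capacity is not $o(n)$, no valid method attains that size throughout the class, even for a constant observed in noise. The condition holds whenever the class is *universally compressible*. For independent noise, compressibility is equivalent to the condition holding after white Gaussian noise of any variance is added.

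**Keywords:** system identification, confidence regions, nonstationary noise, adaptive estimation, universal compression

## 1. INTRODUCTION

A confidence region for the parameters of a dynamical system should be reliable under weak assumptions on the noise, and it should be small. The SPS method of Csáji et al. [2012, 2015] meets the first requirement. For ARX systems with independent symmetric noise it has exact coverage at every sample size, even if each noise term has its own unknown distribution.

The size of SPS regions has been studied with least squares (LS) as the benchmark. For i.i.d. noise they asymptotically lie in a slightly enlarged LS ellipsoid (Weyer et al. [2017], Carè et al. [2024]), and finite sample bounds exist for linear regression (Szentpéteri and Csáji [2024]). When the noise is non-Gaussian or changes intensity, however, an observer who knew its law could do much better than LS. This paper asks when that observer can be matched.

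The question goes back to Stein [1956]. Positive answers are known for i.i.d. noise (Beran [1974], Stone [1975], Bickel [1982], Kreiss [1987], Drost et al. [1997]). Related results cover smoothly varying variances (Xu and Phillips [2008]) and stationary conditionally symmetric noise (Hodgson [1997]). For i.i.d. data, Klaassen [1987] showed that efficient estimation essentially amounts to estimating the influence function, and Feng et al. [2024] related efficiency to score matching. To our knowledge, no criterion was available for a general class of joint noise laws, where nothing need repeat from one sample to the next.

For regular sign-symmetric classes and stable, persistently excited ARX systems, we prove the following.

- The known-noise likelihood is locally quadratic, without independence, stationarity or mixing. This defines an optimal ellipsoid (Theorem 2).
- Its size can be attained, for all such systems and without knowing the law, if and only if the Fisher capacity of the class is $o(n)$. An exact SPS region then attains it (Theorems 1 and 3).
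- It suffices that the class can be compressed with redundancy $o(n)$. For independent noise this is also necessary, if attainability is to survive added white Gaussian noise of every variance (Theorem 4).

Section 2 explains the ideas, Section 3 states the results, and the Appendix contains the proofs.

## 2. IDEAS AND INTRODUCTORY EXAMPLES

This section is informal, and the proofs do not rely on it.

### 2.1 First-order FIR Systems

With a constant unit input, a first-order FIR system reads

$$Y_t=\theta^*+N_t,\qquad t=1,\dots,n. \tag{1}$$

Suppose that the noise terms are independent and Gaussian, half with variance 1 and half with variance 100. The LS estimate has variance $50.5/n$. An observer who knows which half is which achieves $1/(0.505\,n)$, and hence an interval about five times shorter.

In general, let $N=[N_1,\dots,N_n]^T$ have density $p$ and *score* $s\triangleq-\nabla\log p$. The informed observer replaces the sum $\sum_tN_t$ in the normal equation by $\sum_ts_t(N)$. We imitate this with a map $g:\mathbb R^n\to\mathbb R^n$ that does not depend on $p$. We call a measurable $g$ a *denoiser* if

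$$g(\beta\circ x)=\beta\circ g(x)\quad\text{for all }\beta\in\{\pm1\}^n,$$

where $\circ$ is the componentwise product. The score of sign-symmetric noise obeys the same rule. Flipping one sign therefore cancels every cross term, and

$$\mathbb E\Big(\sum_t\big(g_t(N)-s_t(N)\big)\Big)^2=\mathbb E\|g(N)-s(N)\|^2. \tag{2}$$

So an error of $o(n)$ on the right is negligible at scale $\sqrt n$, even though each $g_t$ may use the whole record. The symmetry that makes SPS exact also removes the need for sample splitting.

### 2.2 Denoisers from Universal Codes

Let $P^\tau$ be the law of $N+\sqrt\tau\,W$, where $N\sim P$ and $W$ is an independent standard Gaussian vector. For laws $P,Q$ with finite second moments, relative entropy satisfies (Verdú [2010])

$$D(P^\tau\|Q^\tau)=\frac12\int_\tau^\infty\mathbb E_{P^u}\big\|s^{P^u}-s^{Q^u}\big\|^2\,du. \tag{3}$$

The left side is the excess length of a code designed for $Q^\tau$ and used on $P^\tau$. If one $Q$ makes it $o(n)$ for all $P$ in a class, then at most smoothing levels the score of $Q^u$ has the accuracy required in (2).

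### 2.3 First-order ARX Systems

Now let

$$Y_t=-a_1^*Y_{t-1}+b_1^*U_{t-1}+N_t. \tag{4}$$

The regressor at time $t$ depends only on earlier noise terms. Cross terms still cancel when the later of the two signs is flipped, so (2) extends to this case. To keep exactness we rebuild the outputs from the sign-perturbed prediction errors, as Csáji et al. [2012] do. The denoised errors enter only the sums.

## 3. GENERAL ARX SYSTEMS

Consider the system

$$Y_t=\varphi_t^T\theta^*+N_t,\qquad \varphi_t\triangleq[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^T, \tag{5}$$

for $t=1,\dots,n$. A generic parameter is $\theta=[a_1,\dots,a_{n_a},b_1,\dots,b_{n_b}]^T\in\mathbb R^d$, and its prediction errors are $\hat N_t(\theta)\triangleq Y_t-\varphi_t^T\theta$. Exactness needs two assumptions.

**Assumption 1.** The orders are known, the inputs and initial conditions are deterministic and observed, and $\theta^*$ lies in a given set $\Theta$.

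**Assumption 2.** The noise is *sign-symmetric*: $\beta\circ N$ has the law of $N$ for every $\beta\in\{\pm1\}^n$.

Assumption 2, also used by Carè et al. [2024], covers independent symmetric noise and allows dependent magnitudes.

*Construction of the Confidence Regions:*

1. Choose a denoiser $g$ and integers $m>q\ge2$. Let $\alpha_0$ be the all-one vector. Draw independent random signs $\alpha_{i,t}$ for $1\le i<m$, $1\le t\le n$. Ties below are broken by a uniformly random ordering of the indices.

2. Given $\theta\in\Theta$, run the system with parameter $\theta$, the observed inputs and initial conditions, and noise $\alpha_i\circ\hat N(\theta)$. Call the resulting regressors $\bar\varphi_{i,t}$.

3. Write $g_t=g_t(\hat N(\theta))$, and let $+$ denote the pseudoinverse. For $0\le i<m$ compute
$$L_i(\theta)\triangleq\Big\|\sum_t\bar\varphi_{i,t}\alpha_{i,t}\hat N_t(\theta)\Big\|,\qquad S_i\triangleq\sum_t\bar\varphi_{i,t}\alpha_{i,t}g_t,$$
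$$Z_i(\theta)\triangleq S_i^T\Big(\sum_t\bar\varphi_{i,t}\bar\varphi_{i,t}^Tg_t^2\Big)^{+}S_i.$$

4. Discard the index with the largest $L_i(\theta)$. Among the others, discard the $q-1$ indices with the largest $Z_i(\theta)$. The region $\Theta_m^q$ consists of those $\theta\in\Theta$ for which index 0 survives.

The first discard is an unweighted SPS test, whose role is to remove distant parameters.

**Theorem 1.** Under Assumptions 1–2, $\mathbb P(\theta^*\in\Theta_m^q)=1-q/m$ for every $n$ and every denoiser.

This follows from the argument of Csáji et al. [2012]; see Kolumbán et al. [2015] for general statistics. Our contribution concerns size.

For each $n$, let $\mathcal P_n$ be a class of sign-symmetric laws on $\mathbb R^n$. For a law $P$ with score $s=s^P$, put $J(P)\triangleq\mathbb E_P\|s(N)\|^2$.

**Assumption 3 (regularity).** Every $P\in\mathcal P_n$ has a positive density whose logarithm is locally Lipschitz. For a constant $K$ independent of $n$ and $P$,

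$$\frac1n\sum_t\mathbb E_P\big[N_t^8+s_t(N)^8\big]\le K. \tag{6}$$

Moreover,

$$\omega(\tau)\triangleq\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\frac{J(P)-J(P^\tau)}n\to0\quad\text{as }\tau\downarrow0. \tag{7}$$

We set $s=0$ where the density is not differentiable. The numerator in (7) equals $\min_f\mathbb E\|s(N)-f(N+\sqrt\tau W)\|^2$. Thus (7) holds if, for each $\varepsilon>0$, the scores can be approximated within mean square error $\varepsilon n$ by maps with a common Lipschitz constant. Independent Gaussian, Laplace or logistic noise is therefore regular, for arbitrary scales in a compact subset of $(0,\infty)$.

**Assumption 4.** The set $\Theta$ is compact and has $\theta^*$ in its interior. For every $\theta\in\Theta$, the roots of $z^{n_a}+a_1z^{n_a-1}+\dots+a_{n_a}$ lie in the open unit disc. The averages $n^{-1}\sum_{t<n}U_t^8$ are bounded. For some $c>0$, the matrix $\Phi_n\triangleq n^{-1}\sum_t\varphi_t\varphi_t^T$ satisfies $\lambda_{\min}(\Phi_n)\ge c$ with probability tending to one, uniformly over $\mathcal P_n$.

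*The Known-Noise Benchmark.* Define

$$G_n(\theta)\triangleq\frac1{\sqrt n}\sum_t\varphi_ts_t(\hat N(\theta)),\qquad I_n(\theta)\triangleq\frac1n\sum_t\varphi_t\varphi_t^Ts_t^2(\hat N(\theta)),$$

and omit the argument when it is $\theta^*$. Let $\theta_h\triangleq\theta^*+h/\sqrt n$, and let $\mathbb P_h$ be the law of the data when $\theta_h$ is true. Fix $\delta\in(0,1)$, and let $\mu$ be the $(1-\delta)$-quantile of $\chi^2(d)$. The *known-noise ellipsoid* is

$$\mathcal E_n\triangleq\{\theta_h:Q_n(h)\le\mu\},\qquad Q_n(h)\triangleq(G_n-I_nh)^TI_n^{-1}(G_n-I_nh). \tag{8}$$

Call a sequence of measurable, possibly randomized regions $D_n$ *locally valid* if $\liminf_n\mathbb P_h(\theta_h\in D_n)\ge1-\delta$ for every $h$.

**Theorem 2.** Under Assumptions 1–4, for every sequence $P_n\in\mathcal P_n$, the variables $G_n$, $I_n$ and $I_n^{-1}$ are bounded in probability, and for every $h$,

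$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=h^TG_n-\tfrac12h^TI_nh+o_P(1). \tag{9}$$

No locally valid regions, even if built with knowledge of $P_n$, satisfy $\mathbb P_0(\operatorname{vol}D_n\le\kappa\operatorname{vol}\mathcal E_n)\to1$ with $\kappa<1$.

*The Characterization.* For a finitely supported distribution $\pi$ on $\mathcal P_n$, let $P_\pi\triangleq\sum_P\pi(P)P$. The *Fisher capacity* of the class is

$$F_n\triangleq\sup_\pi\Big\{\sum_P\pi(P)J(P)-J(P_\pi)\Big\}. \tag{10}$$

**Theorem 3.** For a sign-symmetric class satisfying Assumption 3, the following are equivalent.

**(a)** $F_n=o(n)$.

**(b)** There are denoisers, depending only on $\mathcal P_n$, with the following property. For every system satisfying Assumptions 1 and 4, every $\varepsilon>0$, and $q/m\to\delta$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\mathbb P_0\big(\operatorname{vol}(\Theta_m^q\,\triangle\,\mathcal E_n)>\varepsilon\operatorname{vol}\mathcal E_n\big)=0, \tag{11}$$

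where $\triangle$ is the symmetric difference.

**(c)** For system (1) with $\theta^*=0$, there are regions $D_n$, not depending on the noise law, which for every sequence $P_n\in\mathcal P_n$ are locally valid and satisfy

$$\operatorname{vol}D_n\le(1+o_P(1))\operatorname{vol}\mathcal E_n. \tag{12}$$

We call the class *adaptable* when these conditions hold. Statement (c) asks only for asymptotic coverage within the class. Hence, when the known-noise size is attainable in this weak sense, it is attainable with exact coverage under all sign-symmetric noise.

Next, let $\operatorname{Ent}$ denote differential entropy, and put

$$R_n(\tau)\triangleq\sup_\pi\Big\{\operatorname{Ent}(P_\pi^\tau)-\sum_P\pi(P)\operatorname{Ent}(P^\tau)\Big\}. \tag{13}$$

By the redundancy–capacity theorem (Haussler [1997]), $R_n(\tau)=\inf_Q\sup_PD(P^\tau\|Q)$. This is the redundancy of the best universal code for the smoothed class $\mathcal P_n^\tau\triangleq\{P^\tau:P\in\mathcal P_n\}$. Call the class *compressible* if $R_n(\tau)=o(n)$ for every $\tau>0$.

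**Theorem 4.** Let a sign-symmetric class satisfy Assumption 3.

**(i)** If it is compressible, it is adaptable.

**(ii)** Suppose that each smoothed class also satisfies Assumption 3, which is automatic for independent noise. Then $(\mathcal P_n^\tau)$ is adaptable for every $\tau>0$ if and only if $(\mathcal P_n)$ is compressible.

Let $d_W$ be the quadratic Wasserstein distance.

**Corollary 1.** A regular sign-symmetric class is adaptable if, for every $\varepsilon>0$, it can be covered by $e^{o(n)}$ balls of $d_W$-radius $\varepsilon\sqrt n$.

**Corollary 2.** Let $\mathcal F$ be a family of at least two positive symmetric densities on $\mathbb R$, with uniformly bounded eighth moments and uniformly Lipschitz scores. Let $\mathcal P_n$ consist of all independent noises with marginals $p_t\in\mathcal F$ and $\sum_{t<n}d_W(p_t,p_{t+1})\le T_n$. This class is adaptable if and only if $T_n=o(n)$.

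*Remarks.* Corollary 1 applies to any regular list of $e^{o(n)}$ laws, whatever their dependence structure. In Corollary 2, the unknown distribution may change both scale and shape at any $o(n)$ unknown times.

A sign-symmetric $Q$ as in (3) gives an explicit denoiser,

$$g(x)=\frac1\tau\int_\tau^{2\tau}\mathbb E\,s^{Q^u}(x+\sqrt u\,W)\,du.$$

By Jensen's inequality, (3) and (14) below, its mean square error is at most $J(P)-J(P^{2\tau})+2D(P^\tau\|Q^\tau)/\tau$. If this is uniformly $o(n)$, then $g$ achieves (11) after clipping as in the proof of Theorem 3.

Adaptability of a single class does not imply compressibility. Take independent Gaussian noise with standard deviations in $\{1,2\}$. For small $\gamma>0$ there are $\lfloor e^{\gamma n}\rfloor$ patterns of deviations that differ pairwise in at least $n/4$ places. Maximum likelihood identifies the pattern with error probability at most $e^{\gamma n}(4/5)^{n/8}\to0$, so $F_n=o(n)$ by (25) below. It also does so after slight smoothing, so $R_n(\tau)\ge\gamma n-o(n)$ for small $\tau$, by Fano's inequality.

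## 4. CONCLUDING REMARKS

For regular sign-symmetric noise and stable, persistently excited ARX systems, the Fisher capacity decides whether ignorance of the noise law must enlarge confidence regions. When it is sublinear, passing the prediction errors through a denoiser makes SPS asymptotically optimal and leaves its coverage exact. Universal compression supplies such denoisers.

The size results are asymptotic, first in $n$ and then in $m$. The denoiser need not be cheap to compute. The region follows the known-noise estimate, so it need not contain the LS estimate. The exact loss of volume for classes that are not adaptable remains to be determined.

## APPENDIX

In asymptotic arguments we fix an arbitrary sequence $P=P_n\in\mathcal P_n$. A limit proved for every sequence holds uniformly over the class. For iterated limits, this follows by interleaving worst-case sequences. Constants $C$ do not depend on $n$ or $P$. Write

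$$\|X\|_{n,r}\triangleq\Big(\frac1n\sum_t\mathbb E\|X_t\|^r\Big)^{1/r}.$$

The impulse responses decay geometrically, uniformly on $\Theta$. Young's inequality therefore gives $\|\varphi\|_{n,8}\le C$, whichever $\theta\in\Theta$ is true.

### Sign Flips

**Lemma 1.** Let $a_t$ be a function of $N_1,\dots,N_{t-1}$, and let $f(\beta\circ N,\beta\circ W)=\beta\circ f(N,W)$ for all $\beta$. If the terms are square integrable, then $\mathbb E(\sum_ta_tf_t)^2=\sum_t\mathbb E\,a_t^2f_t^2$.

*Proof.* For $j<t$, flipping $(N_t,W_t)$ preserves the joint law and reverses the sign of $a_jf_ja_tf_t$. □

In particular, $\mathbb E_h\|G_n(\theta_h)\|^2=\mathbb E_h\operatorname{tr}I_n(\theta_h)\le C$.

### Gaussian Smoothing

Let $\tilde N=N+\sqrt\tau W$. Let $\tilde s$ be the score of $P^\tau$ and $H$ its Jacobian, both evaluated at $\tilde N$ unless stated otherwise. Differentiating the convolution gives

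$$\tilde s=\mathbb E[s(N)\mid\tilde N]=\frac{\mathbb E[W\mid\tilde N]}{\sqrt\tau},\qquad H=\frac{\mathrm{Id}-\operatorname{Cov}(W\mid\tilde N)}\tau. \tag{14}$$

Hence $\mathbb E\|s-\tilde s\|^2=J(P)-J(P^\tau)$ and $J(P^\tau)\le n/\tau$. We use the classical identities (Stam [1959], Villani [2000]), valid for $\tau>0$ under a finite second moment:

$$\frac d{d\tau}\operatorname{Ent}(P^\tau)=\tfrac12J(P^\tau),\qquad\frac d{d\tau}J(P^\tau)=-\mathbb E\|H\|_F^2. \tag{15}$$

For a smooth vector field $f$, two integrations by parts and $H\preceq\mathrm{Id}/\tau$ give

$$\mathbb E(\tilde s^Tf-\operatorname{div}f)^2=\mathbb E f^THf+\mathbb E\operatorname{tr}\big((\nabla f)^2\big)\le\frac{\mathbb E\|f\|^2}\tau+\mathbb E\|\nabla f\|_F^2. \tag{16}$$

The derivatives of $\tilde s$ are polynomials in conditional moments of $W$, so they have moments of all orders. This justifies (16) for the fields used below.

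### Local Expansion of the Likelihood

**Lemma 2.** For fixed $h,k\in\mathbb R^d$, under $\mathbb P_h$,

$$\log\frac{d\mathbb P_{h+k}}{d\mathbb P_h}=k^TG_n(\theta_h)-\tfrac12k^TI_n(\theta_h)k+o_P(1), \tag{17}$$

$$\frac1n\sum_t\varphi_t\varphi_t^T\big(N_ts_t(N)-1\big)=o_P(1). \tag{18}$$

*Proof. Step 1: a good smoothing level.* We select the level by averaging, as in stochastic localization (Eldan [2020]). Put $\tau_0=1/\log n$. By (15), some $\tau\in[\tau_0,2\tau_0]$ satisfies $\tau_0\mathbb E\|H\|_F^2\le J(P)-J(P^{2\tau_0})$. The right side is $o(n)$, by (7) and the monotonicity of $J(P^\tau)$. Likewise $\|s-\tilde s\|_{n,2}\to0$, while $\|s-\tilde s\|_{n,8}\le C$. By interpolation,

$$\tau\,\mathbb E\|H\|_F^2=o(n),\qquad\|s-\tilde s\|_{n,4}\to0. \tag{19}$$

*Step 2: moment estimates.* Work under $\mathbb P_{h+uk}$, where $u\in[0,1]$. All bounds in this step are uniform in $u$. The variable $v_t\triangleq k^T\varphi_t/\sqrt n$ is an affine function $v_t(N)$ of $N_1,\dots,N_{t-1}$, with $\|\nabla v_t\|\le C/\sqrt n$.

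Let $b=n^{-1/3}$. Choose a smooth $\chi$ with compactly supported derivative such that $|\chi'|\le1$, $|\chi|\le2b$, and $\chi(z)=z$ on $[-b,b]$. Put $w_t=\chi(v_t)$. The event $\Omega\triangleq\{w=v\}$ fails with probability at most $b^{-8}\sum_t\mathbb Ev_t^8\le Cn^{-1/3}$. Lemma 1, Hölder's inequality and (19) give

$$\mathbb E|w^T(s-\tilde s)|+\mathbb E\Big|\sum_tw_t^2(s_t^2-\tilde s_t^2)\Big|\to0. \tag{20}$$

A sign change $\beta$ multiplies $H_{tj}$ by $\beta_t\beta_j$. Flipping the later index, as in Lemma 1, shows that the terms $H_{tj}w_j$ are orthogonal in $j$ for each fixed $t$. It also shows that the terms $w_t\sum_{j<t}H_{tj}w_j$ are orthogonal in $t$. Consequently,

$$\mathbb E\|Hw\|^2\le4b^2\,\mathbb E\|H\|_F^2,\qquad\mathbb E\Big(\sum_t\sum_{j<t}w_tH_{tj}w_j\Big)^2\le16b^4\,\mathbb E\|H\|_F^2\to0, \tag{21}$$

because $b^4n\log n\to0$. Since $\mathbb E\sum_tw_t^2\tilde s_t^2\le C$, the Cauchy–Schwarz inequality then gives

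$$\mathbb E\Big|\sum_tw_t^2\tilde s_t(Hw)_t\Big|\le Cb^2\big(\mathbb E\|H\|_F^2\big)^{1/2}\to0. \tag{22}$$

To treat the diagonal of $H$, let $a_t(x)=\chi(v_t(x))^2$. This function does not depend on $x_t$, and satisfies $a_t\le4b^2$ and $\|\nabla a_t\|\le Cb/\sqrt n$. Apply (16) with $f_t(x)=a_t(x)\tilde s_t(x)$ and with $f_t(x)=a_t(x)x_t$. In both cases its right side is $O(b^4n\log n)$. Thus the sums

$$\sum_ta_t(\tilde N)(\tilde s_t^2-H_{tt})\qquad\text{and}\qquad\sum_ta_t(\tilde N)(\tilde N_t\tilde s_t-1)$$

tend to zero in $L^2$.

The difference $v_t(\tilde N)-v_t(N)$ is centred Gaussian with variance at most $C\tau/n$. Hence $\|n(a(\tilde N)-a(N))\|_{n,2}\le C\sqrt\tau$. Replacing $a_t(\tilde N)$ by $a_t(N)=w_t^2$ therefore changes either sum, in $L^1$, by at most

$$C\sqrt\tau\,\big(1+(\mathbb E\|H\|_F^2/n)^{1/2}\big),$$

which tends to zero by (19).

In the second sum we may further replace $\tilde N,\tilde s$ by $N,s$, using (19) and Hölder's inequality. Polarization in $k$ then proves (18). The first sum, together with (21), gives

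$$\mathbb E\Big|w^THw-\sum_tw_t^2\tilde s_t^2\Big|\to0. \tag{23}$$

*Step 3: integration along the path.* Now regard $v$, $w$ and $\Omega$ as functions of the data. Let $x(u)=\hat N(\theta_{h+uk})=x(0)-uv$. The map from outputs to prediction errors is triangular with unit Jacobian. So the log-likelihood ratio is $\lambda(u)=\log p(x(u))-\log p(x(0))$. It is absolutely continuous, and by Fubini's theorem, almost surely $\lambda'(u)=v^Ts(x(u))$ for almost every $u$.

Evaluate $\tilde s$ and $H$ at $x(u)+\sqrt\tau W$, and define

$$\Gamma(u)=w^T\tilde s,\qquad V(u)=\sum_tw_t^2\tilde s_t^2,\qquad r=|\lambda'-\Gamma|+|\Gamma'+V|+|V'|.$$

On $\Omega$ we have $\Gamma'=-w^THw$ and $V'=-2\sum_tw_t^2\tilde s_t(Hw)_t$. By (20), (22) and (23),

$$\mathbb E_h\Big[1_\Omega\int_0^1e^{\lambda(u)}r(u)\,du\Big]=\int_0^1\mathbb E_{h+uk}[1_\Omega\,r(u)]\,du\to0.$$

Let $A(u)=\int_0^ur$. Integrating $V'$, $\Gamma'$ and $\lambda'$ in turn gives

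$$\big|\lambda(u)-u\Gamma(0)+\tfrac12u^2V(0)\big|\le3A(u).$$

On the event $|\Gamma(0)|+V(0)\le B$ we thus have $\lambda\ge-B-3A$, and so

$$\int_0^1e^\lambda r\,du\ge\tfrac13e^{-B}\big(1-e^{-3A(1)}\big).$$

As $\Gamma(0)$ and $V(0)$ are bounded in probability, $A(1)=o_P(1)$. Together with (20) at $u=0$, this proves (17). □

**Lemma 3.** The sequences $\mathbb P_h$, $h\in\mathbb R^d$, are mutually contiguous, and

$$G_n(\theta_h)=G_n-I_nh+o_P(1),\qquad I_n(\theta_h)=I_n+o_P(1). \tag{24}$$

Under $\mathbb P_h$, the matrix $I_n(\theta_h)^{-1}$ is asymptotically bounded in probability, with bounds that do not depend on $h$.

*Proof.* By (17), each log-likelihood ratio is bounded in probability, in either direction. This gives contiguity. Now expand

$$\log\frac{d\mathbb P_{h+k}}{d\mathbb P_h}=\log\frac{d\mathbb P_{h+k}}{d\mathbb P_0}-\log\frac{d\mathbb P_h}{d\mathbb P_0}$$

by (17), and compare the two quadratic polynomials at finitely many values of $k$. This gives (24).

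By contiguity, Assumption 4 and (18), with $\mathbb P_h$-probability tending to one every unit vector $k$ satisfies

$$\frac{c^2}4\le\Big(\frac1n\sum_t(k^T\varphi_t)^2N_ts_t\Big)^2\le k^TI_n(\theta_h)k\cdot\frac1n\sum_t\|\varphi_t\|^2N_t^2.$$

The last average has mean at most $C$. □

**Lemma 4.** Under $\mathbb P_h$, the conditional law of $I_n(\theta_h)^{-1/2}G_n(\theta_h)$, given the magnitudes $|N|=(|N_t|)_t$, converges in probability to the standard Gaussian law.

*Proof.* Given $|N|$, the signs of $N$ are independent and fair, and $s_t(N)=\operatorname{sign}(N_t)s_t(|N|)$. So $G_n(\theta_h)$ is the terminal value of a martingale with predictable quadratic variation $I_n(\theta_h)$. Its Lyapunov sum $n^{-2}\sum_t\|\varphi_t\|^4s_t^4$ has mean $O(1/n)$.

Delete from $\varphi_t$ all noise terms more than $\ell$ steps old. This changes $I_n(\theta_h)$ by at most $C\eta^\ell$ in $L^1$, for some $\eta<1$. The summands become conditionally $\ell$-dependent, so each entry has expected conditional variance $O(\ell/n)$. Hence $I_n(\theta_h)-\bar I\to0$ in $L^1$, where $\bar I=\mathbb E_h[I_n(\theta_h)\mid|N|]$. By Lemma 3, $\bar I^{-1}=O_P(1)$.

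A martingale array whose Lyapunov sum vanishes and whose quadratic variation tends to the identity is asymptotically standard Gaussian (Hall and Heyde [1980], Corollary 3.1, with the Cramér–Wold device). Apply this conditionally to $\bar I^{-1/2}G_n(\theta_h)$. □

### Rigidity of the Optimal Ellipsoid

From now on, regions are expressed in the coordinate $h$. The next proof is a Bayesian argument of the kind in Le Cam and Yang [2000].

**Lemma 5.** Let $D_n$ be locally valid and satisfy (12). Draw $h$ uniformly from the ball $B_\rho$ of radius $\rho$, and draw the data from $\mathbb P_h$. Then $\operatorname{vol}(D_n\triangle\mathcal E_n)/\operatorname{vol}\mathcal E_n\to0$ in probability, as $n\to\infty$ and then $\rho\to\infty$.

*Proof.* Let $\nu$ be the Gaussian density with mean $I_n^{-1}G_n$ and covariance $I_n^{-1}$, so that $\nu(\mathcal E_n)=1-\delta$.

Contiguity makes each $d\mathbb P_h/d\mathbb P_0$ uniformly integrable. On events where $G_n$ and $I_n$ are bounded, (17) and dominated convergence therefore give

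$$\int_{B_\rho}\Big|\frac{d\mathbb P_h}{d\mathbb P_0}-e^{h^TG_n-h^TI_nh/2}\Big|\,dh=o_P(1).$$

By contiguity this also holds under the mixture over $h$. So the posterior of $h$ approaches, in total variation, $\nu$ conditioned on $B_\rho$. By Lemma 3, both $I_n^{-1}G_n-h$ and $I_n^{-1}$ are asymptotically bounded in probability, with bounds independent of $\rho$. Hence $\nu(B_\rho)\to1$ in the iterated limit.

The average coverage equals the expected posterior mass of $D_n$. Local validity and Fatou's lemma thus give $\mathbb E\,\nu(D_n)\ge1-\delta-o(1)$.

Let $\nu_0$ be the value of $\nu$ on the boundary of $\mathcal E_n$. The product $\nu_0\operatorname{vol}\mathcal E_n$ is a constant, and

$$\nu(D_n)=1-\delta+\nu_0(\operatorname{vol}D_n-\operatorname{vol}\mathcal E_n)-\int_{D_n\triangle\mathcal E_n}|\nu-\nu_0|.$$

By (12) and contiguity, the middle term is at most $o_P(1)$. Since $\nu(D_n)\le1$, the integral must tend to zero in probability. After an affine change of variables, $\nu$ is the standard Gaussian density, for which $\operatorname{vol}\{|\nu-\nu_0|<\eta\}\to0$ as $\eta\downarrow0$. The claim follows. □

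### Proofs of Theorems 1 and 2

Replace $N$ by $\beta\circ N$, with $\beta$ an independent vector of random signs. This does not change its law. The vectors $\alpha_i\circ\beta$ are i.i.d., so the vectors $\alpha_i\circ N$, $0\le i<m$, are exchangeable. Since $g$ is a denoiser, $(L_i(\theta^*),Z_i(\theta^*))$ is the same function of $\alpha_i\circ N$ for every $i$. Exactly $q$ indices are discarded, by a rule that treats all indices alike. So index 0 is discarded with probability $q/m$, which proves Theorem 1.

The first part of Theorem 2 follows from Lemmas 1–3. If $\operatorname{vol}D_n\le\kappa\operatorname{vol}\mathcal E_n$ with $\mathbb P_0$-probability tending to one, contiguity gives the same under each $\mathbb P_h$. The ratio in Lemma 5 is then at least $1-\kappa$ with probability tending to one, a contradiction. □

### Proof of Theorem 3

If $P\sim\pi$ and $N\sim P$, the score of $P_\pi$ is $\mathbb E[s^P(N)\mid N]$. Therefore

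$$\sum_P\pi(P)J(P)-J(P_\pi)=\mathbb E\|s^P(N)-s^{P_\pi}(N)\|^2=\min_f\mathbb E\|s^P(N)-f(N)\|^2. \tag{25}$$

**(a) implies (b).** *Step 1: the denoiser.* Let $\epsilon=(F_n+1)/n\to0$ and $M=\epsilon^{-1/4}$. The measurable maps $\mathbb R^n\to[-M,M]^n$ form a convex, weak\* compact subset of $L^\infty$. On this set, each risk $\mathbb E_P\|g-s^P\|^2$ is convex and weak\* lower semicontinuous.

Given $\pi$, clip each coordinate of $s^{P_\pi}$ at $\pm M$. By (25) and (6), the resulting map has $\pi$-averaged risk at most $2F_n+2nKM^{-6}\le Cn\epsilon$.

The minimax theorem of Fan [1953] allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument and concave in the other. Hence a single $g$, bounded by $M$, has risk at most $Cn\epsilon$ for all $P\in\mathcal P_n$. Averaging $\beta\circ g(\beta\circ x)$ over $\beta$ makes it a denoiser and does not increase the risk. Separating the cases $|s_t|\le M$ and $|s_t|>M$ gives

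$$\|g-s\|_{n,4}^4\le CM^2\epsilon+16KM^{-4}\to0. \tag{26}$$

*Step 2: distant parameters.* For $i\ge1$, let $X_i(\theta)$ be the sum inside the norm defining $L_i(\theta)$. It is a polynomial in $\theta$. Given the data, $X_i$ and its partial derivatives are martingale sums in the signs $\alpha_{i,t}$.

On a small compact neighbourhood of $\Theta$, the impulse responses and their derivatives of any fixed order decay geometrically and uniformly. Also, $\hat N(\theta)$ is affine in $\theta$. By the Young and Hölder inequalities, each derivative of fixed order of $X_i$ therefore has second moment $O(n)$, uniformly on this neighbourhood. Sobolev's inequality, of order greater than $d/2$, gives $\mathbb E\sup_\Theta L_i^2\le Cn$.

On the other hand, Lemma 1 and Assumption 4 give, with probability tending to one and for all $\theta$,

$$L_0(\theta)=\Big\|\sum_t\varphi_tN_t-n\Phi_n(\theta-\theta^*)\Big\|\ge cn\|\theta-\theta^*\|-O_P(\sqrt n).$$

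Membership requires $L_0\le\max_{i\ge1}L_i$. So for fixed $m$, the region lies in $B_\rho$ with probability tending to one as $n\to\infty$ and then $\rho\to\infty$.

*Step 3: a fixed local parameter.* Fix $h$ and work first under $\mathbb P_h$. By Lemma 1, Hölder's inequality and (26), replacing $g$ by $s$ changes $S_0/\sqrt n$ and $n^{-1}\sum_t\varphi_t\varphi_t^Tg_t^2$ by $o_P(1)$. Lemma 3 then yields

$$Z_0(\theta_h)=\|I_n(\theta_h)^{-1/2}G_n(\theta_h)\|^2+o_P(1)=Q_n(h)+o_P(1). \tag{27}$$

Given the data, the variables $Z_i(\theta_h)$, $i\ge1$, are i.i.d. Their common law is the conditional law of $Z_0(\theta_h)$ given $|N|$, which converges in probability to $\chi^2(d)$ by Lemma 4. By contiguity, this convergence and (27) also hold under $\mathbb P_0$. No continuity of $g$ is needed.

Index 0 is the first discard with $\mathbb P_h$-probability $1/m$. Let $\eta_m(h)$ be the upper limit in $n$ of the $\mathbb P_0$-probability of this event. The likelihood ratios are bounded in probability, so $\eta_m(h)\to0$ as $m\to\infty$.

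*Step 4: volume.* Let $Z_{(j)}$ be the $j$th largest of $Z_1,\dots,Z_{m-1}$. If $h$ belongs to the region, then $Z_0\le Z_{(q-1)}$. If it does not, then either index 0 was the first discard or $Z_0\ge Z_{(q)}$.

Let $\xi_{(j)}$ be the $j$th largest of $m-1$ independent $\chi^2(d)$ variables. By Step 3, replacing $Z_0,Z_{(j)}$ by $Q_n(h),\xi_{(j)}$ changes the conditional probabilities of these inequalities by $o_P(1)$.

On $A_n\triangleq\{\|G_n\|+\|I_n\|+\|I_n^{-1}\|\le B\}$, the ellipsoid lies in a ball of radius $B'$ depending only on $B$ and $\mu$. Also, $\operatorname{vol}\{Q_n\le z\}$ equals $z^{d/2}$ times a factor bounded away from zero and infinity. Fubini's theorem and bounded convergence give, for every $\rho$,

$$\limsup_n\mathbb E_0\Big[1_{A_n}\operatorname{vol}\big((\Theta_m^q\triangle\mathcal E_n)\cap B_\rho\big)\Big]\le\int_{\|h\|\le B'}\eta_m(h)\,dh+C_B\sum_{j=q-1}^{q}\mathbb E\big|\xi_{(j)}^{d/2}-\mu^{d/2}\big|.$$

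The right side does not depend on $\rho$. It tends to zero as $m\to\infty$, because the sample quantiles converge to $\mu$ and have bounded moments of every order. Use Markov's inequality, let $\rho\to\infty$ by Step 2, then let $m\to\infty$, and finally $B\to\infty$. This proves (11).

**(b) implies (c).** System (1), with $\Theta=[-1,1]$, satisfies Assumptions 1 and 4. Take $D_n=\Theta_m^q$ with $m=m_n\to\infty$ sufficiently slowly. Theorem 1 gives local validity, and (11) gives (12).

**(c) implies (a).** Let $\pi=\pi_n$ be arbitrary. Draw $P\sim\pi$ and $N\sim P$. Then draw $P'$ from the conditional law of $P$ given $N$, conditionally independently of $P$. Draw $h$ uniformly from $B_\rho$, independently, and set $Y_t=\theta_h+N_t$.

The triples $(P,N,h)$ and $(P',N,h)$ have the same law, and $D_n$ uses neither $P$ nor $P'$. Lemma 5, which holds uniformly over the class, shows that the known-noise intervals of $P$ and $P'$ both approach $D_n$. Hence they approach each other.

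Write $G^P=n^{-1/2}\sum_ts^P_t(N)$ and $I^P=\|s^P(N)\|^2/n$. By (24), up to $o_P(1)$ the interval of $P$ has centre $h+G^P/I^P$ and half-length $(\mu/I^P)^{1/2}$. The variables $G^P$, $I^P$ and $1/I^P$ are bounded in probability and do not involve $h$ or $\rho$. It follows that $G^P-G^{P'}\to0$ in probability.

The joint density of $(P,P',N)$ is $\pi(P)\pi(P')p(x)p'(x)/p_\pi(x)$, which is invariant under sign changes of $x$. So, given $(P,P',|N|)$, the difference $G^P-G^{P'}$ is a weighted sum of independent random signs, with variance

$$\sigma^2\triangleq\|s^P(N)-s^{P'}(N)\|^2/n.$$

Its fourth moment is at most $3\sigma^4$. By the Paley–Zygmund inequality, its square is at least $\sigma^2/2$ with conditional probability at least $1/12$. Thus $\sigma^2\to0$ in probability, and by (6) also in mean.

Finally, $n\,\mathbb E\sigma^2$ is twice the quantity in (25). As $\pi_n$ was arbitrary, $F_n=o(n)$. □

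### Proof of Theorem 4

The link between estimation regret and capacity used here is in the spirit of Verdú [2010] and No and Weissman [2014]. Let $R_\pi(\tau)$ be the expression in braces in (13), which is the mutual information between $P\sim\pi$ and $\tilde N$. Let $F_\pi(\tau)=\sum_P\pi(P)J(P^\tau)-J(P_\pi^\tau)$. By (15),

$$R_\pi(\tau)-R_\pi(T)=\frac12\int_\tau^TF_\pi(u)\,du,\qquad0<\tau<T. \tag{28}$$

**(i)** Take $T=2\tau$. Since $R_\pi(2\tau)\ge0$, some $u\in[\tau,2\tau]$ has $F_\pi(u)\le2R_n(\tau)/\tau$. Smoothing decreases $J$, so $J(P_\pi)\ge J(P_\pi^u)$ and $J(P^u)\ge J(P^{2\tau})$. Therefore

$$F_n\le\sup_{P\in\mathcal P_n}\big[J(P)-J(P^{2\tau})\big]+\frac{2R_n(\tau)}\tau.$$

Compressibility gives $\limsup_nF_n/n\le\omega(2\tau)$. Let $\tau\downarrow0$.

**(ii)** If the class is compressible, so is every smoothed class, and (i) applies.

Conversely, if all smoothed classes are adaptable, then $\sup_\pi F_\pi(u)=o(n)$ for each $u>0$. We also have $F_\pi(u)\le n/u$. Data processing and the Gaussian channel bound give $R_\pi(T)\le\mathbb E\|N\|^2/(2T)\le Cn/T$. Dominated convergence in (28) yields $\limsup_nR_n(\tau)/n\le C/T$. Let $T\to\infty$.

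It remains to check that smoothing preserves regularity for independent noise. The smoothed densities are positive and smooth, and (6) persists by (14). The matrix $H$ is diagonal, and (14) gives $\mathbb EH_{tt}^2\le4/\tau^2$. By (15), $J(P^\tau)-J(P^{\tau+u})\le4nu/\tau^2$, which gives (7) for the smoothed class. □

### Proofs of the Corollaries

*Corollary 1.* Joint convexity of relative entropy gives $D(P^\tau\|Q^\tau)\le d_W^2(P,Q)/(2\tau)$. Let $\bar Q$ be the uniform mixture of the centres of a cover by $e^{o(n)}$ balls. For every $\pi$,

$$R_\pi(\tau)\le\sum_P\pi(P)D(P^\tau\|\bar Q^\tau)\le o(n)+\frac{\varepsilon^2n}{2\tau}.$$

Since $\varepsilon$ is arbitrary, the class is compressible, and Theorem 4(i) applies. □

*Corollary 2.* The marginal scores are odd and uniformly Lipschitz, so (6) and (7) hold.

Suppose that $T_n=o(n)$. The moment bound gives $\mathcal F$ a finite $\varepsilon$-net in $d_W$. Split time into segments, starting a new one whenever $p_t$ is farther than $\varepsilon$ from the first marginal of the current segment. There are at most $1+T_n/\varepsilon=o(n)$ segments. On each segment, replace all marginals by a net point within $\varepsilon$ of the first one. This moves the product law by at most $2\varepsilon\sqrt n$. There are $e^{o(n)}$ choices of segments and net points, so Corollary 1 applies.

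Otherwise, $T_n\ge\gamma n$ along a subsequence, for some $\gamma>0$. Choose distinct $f,f'\in\mathcal F$ and an integer $\ell\ge d_W(f,f')/\gamma$. On each complete block of length $\ell$, let an independent fair coin decide whether all marginals are $f$ or all are $f'$. Use $f$ on any remaining terms. This defines a distribution $\pi$ on $\mathcal P_n$.

Fisher information is additive over independent blocks. So (25) equals $\lfloor n/\ell\rfloor$ times its value for one block. That value is positive, because the two block densities are everywhere positive and have different scores. Hence $F_n$ is not $o(n)$, and the class is not adaptable. □
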